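\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[center,sc]{titlesec}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{fact}{\textsc{Fact}}
\theoremstyle{definition}
\newtheorem{definition}{\textsc{Definition}}
\newtheorem{example}{\textsc{Example}}
\newtheorem{remark}{\textsc{Remark}}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\kl}{\underline{k}}
\newcommand{\kr}{\overline{k}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\newcommand{\claim}[1]{\medskip\noindent\textsc{Claim #1}:}

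\begin{document}

\title{\textsc{The Value of Randomization\\ on Hybrid Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We compare the expected utilitarian welfare of the best random and the best
deterministic voting rule, when both must be unanimous and strategy-proof and
utilities are nonnegative. On a regular hybrid domain with at least three
alternatives in its middle interval, the supremum of the welfare ratio over
priors and numbers of voters is $\ell$, the size of the longer single-peaked end
interval. For independent voters it is $\lceil \ell/2\rceil$. With $n$ voters we
determine both quantities up to a factor $1+o(1)$, uniformly in the domain. The
gain is at most $3-2\sqrt2$ times the expected sum of the voters' utility
ranges, and this constant is sharp when $\ell\ge2$. These results extend to every
minimally rich no-restoration domain whose strong connectedness graph has a
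cycle. If the graph is a tree with $d$ leaves, the sharp ratio and the sharp
additive constant over all priors are $d/2$ and $1/2-1/d$.
\end{abstract}

\section{Introduction}

This paper asks how much a planner gains by randomizing when her voting rule has
to be unanimous and strategy-proof. We answer the question for the hybrid domains
of Chatterji, Roy, Sadhukhan, Sen and Zeng (2022), henceforth CRSSZ, and more
generally for minimally rich no-restoration domains.

A hybrid domain divides an ordered set of alternatives into a left interval $L$,
a middle interval $M$ and a right interval $R$. Single-peakedness is imposed on
$L$ and $R$ but not on $M$. One may think of two suburban railway lines attached
to a well-connected city center. CRSSZ show that every \emph{regular} domain,
that is, every domain satisfying minimal richness, diversity and no-restoration,
has this form. They also characterize its unanimous and strategy-proof random
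social choice functions, which we simply call \emph{rules}.

The extreme members of the family are the complete domain and the single-peaked
domain. On both, every rule is \emph{decomposable}: it is a lottery over
deterministic rules. A planner who maximizes expected welfare therefore gains
nothing from randomization on either. CRSSZ observe that decomposability fails in
between. An indecomposable rule cannot be run by drawing a deterministic rule in
public before the vote, so it is natural to ask whether such rules are worth
having. Failure of decomposability does not tell us. The additional rules might
be very close to decomposable ones, or useless when voters' preferences are
independent.

We find that they can be worth a great deal, and we determine how much. Fix a
prior over nonnegative utilities, and divide the expected welfare of the best
rule by that of the best deterministic rule. On a regular domain with
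$|M|\ge3$, the supremum of this ratio over priors and numbers of voters is
\[
\ell=\max\{|L|,|R|\}.
\]
Over independent priors it is $\lceil\ell/2\rceil$, and i.i.d.\ priors suffice to
approach this value. Thus a single unrestricted triple in the middle of a long
single-peaked line takes the ratio from one to an arbitrarily large number. A
large ratio does require a large society: with $n$ voters it is at most
$1+\ln n$. Theorem~\ref{thm:ratio} gives a formula in $\ell$ and $n$ that
contains both bounds and is asymptotically exact.

The additive gain behaves differently. On these domains every rule can be
replaced by a decomposable one so that, at every profile, no voter loses more
than $3-2\sqrt2\approx17.2\%$ of her utility range. The constant is sharp as soon
as $\ell\ge2$ (Theorem~\ref{thm:additive}).

None of this needs diversity. A minimally rich no-restoration domain induces a
connected graph on the alternatives. If the graph has a cycle, the results above
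hold with $\ell$ equal to the number of vertices on a longest arm hanging from
its core. If it is a tree, the lengths of the arms are irrelevant and only the
number of leaves matters (Theorem~\ref{thm:tree}). Table~\ref{tab:summary}
collects the answers.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Graph & Ratio, & Ratio, & Additive gain,\\
 & all priors & independent priors & all priors\\\hline
has a cycle, $\ell=1$ & $1$ & $1$ & $0$\\\hline
has a cycle, $\ell\ge2$ & $\ell$ & $\lceil\ell/2\rceil$ & $3-2\sqrt2$\\\hline
tree with $d$ leaves & $d/2$ & open for $d\ge3$ & $1/2-1/d$\\\hline
\end{tabular}
\caption{Suprema over priors and numbers of voters}\label{tab:summary}
\end{table}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} contains
the model and Section~\ref{sec:ballots} a convenient description of the rules.
The results are in Section~\ref{sec:value}, and open questions in
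Section~\ref{sec:conclusion}. The longer proofs are in the Appendix.

\subsection{Relationship with the Literature}\label{sec:lit}

Decomposability on the complete domain follows from Gibbard (1977). For
single-peaked preferences on a line, the rules were characterized by Ehlers,
Peters and Storcken (2002), and shown to be decomposable by Peters, Roy, Sen and
Storcken (2014) and Pycia and \"Unver (2015). The closest papers to this one are
CRSSZ and Peters, Roy and Sadhukhan (2021). The former, in its supplement and its
2020 working paper version, exhibits indecomposable rules on hybrid domains and
characterizes decomposability under anonymity. The latter characterizes the rules
for single-peaked preferences on any connected graph, and notes that
decomposability can fail on trees. Karmokar, Kumar and Sadhukhan (2026) find
another failure in a model with set-valued outcomes. These results say whether
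indecomposable rules exist. To our knowledge, no bound on their welfare advantage
has been given for hybrid domains or for trees.

Welfare-maximizing voting rules are studied by Schmitz and Tr\"oger (2012) and
Azrieli and Kim (2014) for two alternatives, and by Gershkov, Moldovanu and Shi
(2017) for deterministic rules on a line. We borrow from this literature the
observation that, under independence, the optimal choice between two alternatives
is monotone in the coalition of supporters.

The gain from randomization has been quantified in models with money, by Briest,
Chawla, Kleinberg and Weinberg (2015) for revenue, and by Dobzinski and Dughmi
(2013) for welfare under computational constraints. In an allocation problem
without money, Niemeyer and Preusser (2024) relate the need to randomize to
fractional independent sets in a graph. Our lower bound for trees also uses
independent sets.

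\section{The Basic Model}\label{sec:model}

There is a finite set $A$ of at least three alternatives and a set
$N=\{1,\dots,n\}$ of $n\ge2$ voters. A \emph{domain} $\D$ is a set of linear
orders on $A$. The first-ranked alternative of a preference is its \emph{peak}.
Two preferences are \emph{adjacent} if they differ by one swap of consecutively
ranked alternatives. Throughout the paper, $\D$ is assumed to have the following
two properties, the second of which is due to Sato (2013).

\begin{definition}
A domain is \textbf{minimally rich} if every alternative is the peak of one of
its preferences. It is a \textbf{no-restoration domain} if, for any two of its
preferences and any two alternatives, some sequence of adjacent preferences in
the domain joins the two preferences and swaps the two alternatives at most once.
\end{definition}

A domain that also contains two mutually reversed preferences is
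\textbf{regular}.

A random social choice function $\varphi:\D^n\to\Delta(A)$ is \emph{unanimous} if
a peak shared by all voters is chosen for sure. It is \emph{strategy-proof} if,
for every voter and all reports of the others, the lottery obtained by telling
the truth stochastically dominates the lottery obtained by any misreport. It is
\emph{locally strategy-proof} if this holds for adjacent misreports. A
\textbf{rule} is a unanimous and strategy-proof random social choice function. It
is \textbf{deterministic} if all its lotteries are degenerate, and
\textbf{decomposable} if it is a convex combination of deterministic rules. We
write $\varphi_a$ and $\varphi_K$ for the probabilities of $a\in A$ and
$K\subseteq A$.

Following Chatterji, Sanver and Sen (2013), call two distinct alternatives
\emph{strongly connected} if they are the peaks of two adjacent preferences in
$\D$. The \textbf{graph} $G$ of $\D$ has vertex set $A$ and these pairs as edges.
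We use two published results.

\begin{fact}[CRSSZ, Lemmas 1 and 3\protect\footnotemark]\label{fact:graph}
The graph $G$ is connected. If $a,a',a''$ are distinct and $a'$ lies on every
path from $a$ to $a''$, then every preference in $\D$ with peak $a$ ranks $a'$
above $a''$.
\end{fact}
\footnotetext{Numbering follows arXiv:2105.10677. The proofs of these two lemmas
use only minimal richness and no-restoration.}

\begin{fact}[Kumar, Roy, Sen, Yadav and Zeng, 2021, Theorem 1 and Corollary 1]
\label{fact:tops}
On a no-restoration domain, every unanimous and locally strategy-proof random
social choice function is strategy-proof and depends only on the voters' peaks.
\end{fact}

We therefore write rules as functions of the profile of peaks $t\in A^n$. By
Fact~\ref{fact:tops}, the rules are exactly the unanimous maps
$\varphi:A^n\to\Delta(A)$ that satisfy the following condition.
\begin{itemize}
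\item[(E)] If one peak moves from $a$ to $a'$ along an edge of $G$, then a
nonnegative amount of probability moves from $a$ to $a'$, and nothing else
changes.
\end{itemize}

Next we define the quantities to be computed. A \textbf{prior} is a finitely
supported distribution of profiles $(u_1,\dots,u_n)$, where each
$u_i:A\to[0,\infty)$ represents a preference in $\D$. Let $U=\sum_iu_i$. The
\emph{welfare} of a rule $\varphi$ is $\E\sum_aU(a)\varphi_a(t)$. Let $\Ran$ be
the largest welfare of a rule, and $\Det$ the largest welfare of a deterministic
rule. By linearity, no decomposable rule has welfare above $\Det$. The
\emph{stake} of the prior is $\sigma=\E\sum_i(\max u_i-\min u_i)$.

\begin{definition}
The \textbf{multiplicative} and \textbf{additive values of randomization} are
\[
V(\D,n)=\sup\frac{\Ran}{\Det}\qquad\text{and}\qquad
\Lambda(\D,n)=\sup\frac{\Ran-\Det}{\sigma},
\]
where the suprema are over priors. The superscripts ``ind'' and ``iid'' restrict
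the suprema to priors under which $u_1,\dots,u_n$ are independent, or i.i.d.
\end{definition}

\begin{remark}\label{rem:limit}
In lower bounds we give each voter a peak and a utility function that is a
nonnegative multiple, possibly zero, of the indicator $\one_a$ of that peak $a$.
To obtain a prior, fix for each $a$ a utility function representing a preference
in $\D$ with peak $a$, and add a small multiple of it. This preserves the
independence and i.i.d.\ properties, and changes $\Ran$, $\Det$ and $\sigma$
arbitrarily little. \hfill$\Box$
\end{remark}

\section{Ballots and Shares}\label{sec:ballots}

If $G$ has a cycle, its \textbf{core} $C$ is the set of vertices that remain
after repeatedly deleting leaves. The rest of $G$ consists of trees hanging from
$C$, and we root each of them at its vertex in $C$. If $G$ is a tree, we choose
any vertex $r$ as its root and put $C=\{r\}$. In both cases $\dep(a)$ is the
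distance from $a$ to $C$, $\ch(a)$ is the set of children of $a$, and $T_a$
consists of $a$ and its descendants. When $G$ has a cycle, we put
\[
\ell=1+\max_{a\in A}\dep(a).
\]

Let $\D$ be regular, and label the alternatives $a_1,\dots,a_m$ according to one
of its two reversed preferences. By Theorem~1 and Lemmas 5--7 of CRSSZ, there are
thresholds $\kl<\kr$ such that $G$ consists of the path
$L=(a_1,\dots,a_{\kl})$, a connected graph on $M=\{a_{\kl},\dots,a_{\kr}\}$, and
the path $R=(a_{\kr},\dots,a_m)$. If $|M|=2$, then $G$ is a path. If $|M|\ge3$,
the graph on $M$ has no leaf, so that $C=M$ and $\ell=\max\{|L|,|R|\}$.

\begin{definition}
A \textbf{ballot system} is a family of functions $b_a:2^N\to[0,1]$, $a\in A$,
with the following properties.
\begin{itemize}
\item[(B1)] Each $b_a$ is nondecreasing, with $b_a(\emptyset)=0$ and $b_a(N)=1$.
\item[(B2)] $\sum_{c\in\ch(a)}b_c(S_c)\le b_a(S)$ whenever the $S_c$ are pairwise
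disjoint subsets of $S$.
\item[(B3)] If $G$ has a cycle, there is a probability vector $\eps$ on $N$ such
that $b_a(S)=\eps(S)\equiv\sum_{i\in S}\eps_i$ for all $a\in C$. If $G$ is a
tree, $b_r(S)=1$ for all $S\ne\emptyset$.
\end{itemize}
\end{definition}

Given a profile $t$, let $S_a=\{i:t_i\in T_a\}$.

\begin{proposition}\label{prop:ballots}
The rules are exactly the maps
\begin{equation}\label{eq:rule}
\varphi_a(t)=b_a(S_a)-\sum_{c\in\ch(a)}b_c(S_c),
\end{equation}
where $b$ is a ballot system. The rule is deterministic if and only if the
ballots take only the values $0$ and $1$.
\end{proposition}

Thus $b_a(S_a)$ is the probability of $T_a$. Proposition~\ref{prop:ballots} is
not new. For regular domains it is Theorem~2 of CRSSZ, with $b_a$ a tail
probability of their probabilistic ballots. For general graphs it restates the
characterization of Peters, Roy and Sadhukhan (2021). Appendix~\ref{app:ballots}
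gives a short proof in the form that we need.

Suppose that $G$ has a cycle. Then (B2) and (B3) give $b_a(S)\le\eps(S)$ for all
$a$ and $S$. In a deterministic rule $\eps$ is concentrated on one voter, the
\emph{dictator}, and every ballot vanishes on coalitions that do not contain her.
This suggests building decomposable rules one voter at a time.

\begin{lemma}\label{lem:shares}
Let $G$ have a cycle, and let $\omega_i\ge0$ with $\Gamma=\sum_i\omega_i>0$. Let
the \textbf{shares} $s_{ia}:2^N\to[0,\omega_i]$, $i\in N$, $a\in A$, be
nondecreasing functions such that
\begin{itemize}
\item[\rm(i)] $s_{ia}(S)=0$ if $i\notin S$;
\item[\rm(ii)] $s_{ia}(S)=\omega_i$ if $S=N$, and also if $a\in C$ and $i\in S$;
\item[\rm(iii)] $s_{ic}\le s_{ia}$ for $c\in\ch(a)$.
\end{itemize}
Then $\Gamma^{-1}\sum_is_{ia}$, $a\in A$, is the ballot system of a decomposable
rule.
\end{lemma}

\begin{proof}
Fix $i$ and $\theta\in(0,\omega_i]$. The indicators $\one[s_{ia}(S)\ge\theta]$
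satisfy (B1) and (B3). They satisfy (B2) because at most one of the disjoint sets
$S_c$ contains $i$. So they define a deterministic rule. Draw $i$ with
probability $\omega_i/\Gamma$ and then $\theta$ uniformly. The expected ballots
are $\Gamma^{-1}\sum_is_{ia}$.
\end{proof}

For each $a$, the shares form a population monotonic allocation scheme. The link
between such schemes and mixtures of simple games with a veto player is due to
Sprumont (1990).

\begin{example}
Take three voters and a regular domain with $M=\{a_1,a_2,a_3\}$ and
$R=\{a_3,a_4\}$. Draw a voter $i$ uniformly. With probability $2/3$, she has
utility $\one_{a_4}$ and the others have peak $a_3$. With probability $1/3$, she
has utility $\one_{a_3}$ and the others have peak $a_4$. The others have zero
utility. Writing $b$ for $b_{a_4}$, welfare is the average over $i$ of
\[
\tfrac23\,b(\{i\})+\tfrac13\big(1-b(N\setminus\{i\})\big).
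\]
Consider a deterministic rule. If its dictator can obtain $a_4$ on her own, then
$b=\eps$ and welfare is $1/3$. If she cannot, the first term vanishes and welfare
is at most $1/3$. Now let $\eps$ be uniform and $b(S)=1/3$ for
$S\ne\emptyset,N$, as in the right half of Example~4 of CRSSZ. This rule has
welfare $4/9$. \hfill$\Box$
\end{example}

\section{The Value of Randomization}\label{sec:value}

For $z\ge1$, let $F_1(z)=1$ and
\[
F_h(z)=h-(h-1)\,z^{-1/(h-1)}\qquad(h\ge2).
\]
Then $F_h(n)\le\min\{h,1+\ln n\}$. Moreover, $F_h(n)\to h$ as $n\to\infty$, and
$F_h(n)\to1+\ln n$ as $h\to\infty$. Our main result is the following.

\begin{theorem}\label{thm:ratio}
There is a sequence $\eta_n\to0$ such that the following statements hold for
every $n\ge2$ and every minimally rich no-restoration domain $\D$ whose graph has
a cycle.
\begin{itemize}
\item[\rm(i)] For every rule $\varphi$ there is a decomposable rule $\psi$ with
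$\varphi_a(t)\le F_\ell(n)\,\psi_a(t)$ for all $a$ and $t$.
\item[\rm(ii)] $(1-\eta_n)F_\ell(n)\le V(\D,n)\le F_\ell(n)$.
\item[\rm(iii)] $(1-\eta_n)F_{\lceil\ell/2\rceil}(n)\le V^{\rm iid}(\D,n)
\le V^{\rm ind}(\D,n)\le F_{\lceil\ell/2\rceil}(n)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:ratio}. The idea is as follows. Suppose that a
fraction $p_j$ of the voters pulls the outcome down an arm, where
$p_0\gg p_1\gg\cdots$. Call this situation $j$, and suppose that it is then
valuable to stop at the $j$th vertex of the arm. A random rule can send
probability $\min\{|S|/n,p_j\}$ to that vertex or beyond. In every situation $j$
it then stops at the right place with probability about $p_j$. A deterministic
rule can match this in any one situation, since its dictator belongs to the
coalition with probability $p_j$. But once a small coalition can pull the outcome
far, a larger one pulls it at least as far, and overshoots. So a deterministic
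rule serves one situation while the random rule serves all of them. The number of
situations is limited by the length of the arm, and by the number of scales
between $1$ and $1/n$.

Under independence, the optimal decision at a single edge is monotone in the
coalition, so it needs no randomization. Conflicts arise only between different
edges, and each situation uses up two vertices of the arm. This is the source of
$\lceil\ell/2\rceil$.

An \emph{upper contour set} of a preference consists of its $k$ best alternatives
for some $k\ge1$.

\begin{theorem}\label{thm:additive}
Let $\D$ be a minimally rich no-restoration domain whose graph has a cycle.
\begin{itemize}
\item[\rm(i)] For every rule $\varphi$ there is a decomposable rule $\psi$ with
$\varphi_B(t)-\psi_B(t)\le3-2\sqrt2$ for all $t$ and all upper contour sets $B$
of preferences in $\D$. Hence $\Lambda(\D,n)\le3-2\sqrt2$.
\item[\rm(ii)] If $\ell\ge2$, then $\Lambda(\D,n)\to3-2\sqrt2$ as $n\to\infty$.
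If $\ell\ge3$, the same holds for $\Lambda^{\rm iid}(\D,n)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:additive}. The rule $\psi$ is explicit: it
keeps $\eps$, and replaces each ballot outside the core by
$\eps(S)\cdot2b_a(S)/(1+b_a(S))$.

It remains to consider trees. By Fact~\ref{fact:graph}, the preferences are then
single-peaked on the tree.

\begin{theorem}\label{thm:tree}
Let $\D$ be a minimally rich no-restoration domain whose graph is a tree with $d$
leaves.
\begin{itemize}
\item[\rm(i)] For every rule $\varphi$ there is a decomposable rule $\psi$ with
\[
\varphi_a(t)\le\frac d2\,\psi_a(t)\qquad\text{and}\qquad
\varphi_B(t)-\psi_B(t)\le\frac12-\frac1d
\]
for all $a$, all $t$ and all upper contour sets $B$ of preferences in $\D$. Hence
$V(\D,n)\le d/2$ and $\Lambda(\D,n)\le1/2-1/d$.
\item[\rm(ii)] As $n\to\infty$, $V(\D,n)\to d/2$ and $\Lambda(\D,n)\to1/2-1/d$.
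\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:tree}. The obstruction here is of a different
kind. A random rule can promise probability $1/2$ of a leaf to each of many
coalitions, provided that no three of them are pairwise disjoint. A deterministic
rule cannot serve even two disjoint coalitions that want different leaves. For
$d=2$, statement (i) forces $\psi=\varphi$, and we recover decomposability on the
line.

The two corollaries below follow at once from the theorems.

\begin{corollary}
Let $\D$ be regular. If $|M|=2$, then $V(\D,n)=1$ for all $n$. If $|M|\ge3$ and
$\ell=\max\{|L|,|R|\}$, then $\sup_nV(\D,n)=\ell$ and
$\sup_nV^{\rm ind}(\D,n)=\lceil\ell/2\rceil$.
\end{corollary}

\begin{corollary}
On a minimally rich no-restoration domain, $\Ran=\Det$ for all $n$ and all priors
if and only if $G$ is a path or has no leaf. If $G$ has a cycle, then
$\Ran=\Det$ for all $n$ and all independent priors if and only if $\ell\le2$.
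\end{corollary}

In particular, when $\ell=2$ indecomposable rules can almost double welfare, but
they never help with independent voters.

\begin{remark}\label{rem:equal}
The priors in our lower bounds give some voters much more at stake than others.
This is not what makes the ratio unbounded. If every utility function must have
maximum $1$ and minimum $0$, then $\Ran/\Det$ still takes arbitrarily large
values as the regular domain and the number of voters vary. We show this at the
end of Appendix~\ref{app:ratio}. \hfill$\Box$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On a minimally rich no-restoration domain, the largest gain from randomization
among unanimous and strategy-proof rules can be read off the graph of the domain.
It is governed by the longest arm if the graph has a cycle, and by the number of
leaves if it does not. The two classical domains, on which the gain is zero, are
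exceptional even within the hybrid family.

We leave two questions open. For trees with at least three leaves, we do not know
the value of randomization under independent priors. For a fixed domain, we do
not know the sharp constants when all voters have the same utility range. Our
upper bounds apply to both problems.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:ballots}}\label{app:ballots}

\noindent(\textbf{Sufficiency}) The numbers in \eqref{eq:rule} are nonnegative by
(B2), and they sum to $\sum_{a\in C}b_a(S_a)=1$. Unanimity follows from (B1). If
$t_i$ moves from $a$ to a child $c$, only $S_c$ changes, and it grows. If $t_i$
moves from $a\in C$ to $a'\in C$, only $S_a$ and $S_{a'}$ change, and probability
$\eps_i$ moves from $a$ to $a'$. Hence (E) holds.

\medskip\noindent(\textbf{Necessity}) Let $\varphi$ be a rule. Call a nonempty
proper subset $K$ of $A$ a \emph{side} if both $K$ and $A\setminus K$ induce
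connected subgraphs. By (E) and unanimity,
$\varphi_K(t)=b^K(\{i:t_i\in K\})$ for a function $b^K$ that satisfies (B1).
Clearly $b^K(S)+b^{A\setminus K}(N\setminus S)=1$. For $a\notin C$ the set $T_a$
is a side, and we put $b_a=b^{T_a}$. The next three claims concern the case where
$G$ has a cycle.

\claim{1} For each cycle $Z$ there is a probability vector $\eps^Z$ such that
$\varphi_z(t)=\eps^Z(\{i:t_i=z\})$ for all $z\in Z$ and $t\in Z^n$.

\smallskip
Every $t\in Z^n$ is reached from a unanimous profile by moves along $Z$, so
$\varphi_Z(t)=1$. Since $Z\setminus\{z\}$ is connected,
$\varphi_z(t)=f_z(\{i:t_i=z\})$ on $Z^n$ for some $f_z$ with $f_z(\emptyset)=0$.
For distinct $x,y,z\in Z$ and disjoint $S,S'$ we have
$f_x(S)+f_y(S')+f_z(N\setminus(S\cup S'))=1$. Applying this also to the pair
$(S\cup S',\emptyset)$ gives $f_x(S)+f_y(S')=f_x(S\cup S')$. So the functions
$f_z$ coincide and are additive.

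\claim{2} The vector $\eps=\eps^Z$ does not depend on $Z$. If a side $K$ and its
complement each meet some cycle, then $b^K=\eps$.

\smallskip
First, $b^K\ge\eps^Z$ whenever the side $K$ meets $Z$. If $Z\not\subseteq K$,
this follows from Claim 1. Otherwise take a shortest path from $A\setminus K$ to
$Z$. It meets $Z$ only at its end $y$. Put the voters of $S$ at some
$z\in Z\setminus\{y\}$ and the others at $y$. Then move the others along the path
to $A\setminus K$. The probability of $z$ remains $\eps^Z(S)$, so
$b^K(S)\ge\eps^Z(S)$.

If in addition $A\setminus K$ meets a cycle $Z'$, then for all $S$,
\[
\eps^Z(S)\le b^K(S)=1-b^{A\setminus K}(N\setminus S)\le\eps^{Z'}(S).
\]
Since $\eps^Z$ and $\eps^{Z'}$ are probability vectors, equality holds
throughout. Such a side exists for any two cycles: choose distinct vertices, one
on each, and separate them by deleting an edge of a spanning tree.

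\claim{3} $\varphi_{T_a}(t)=\eps(S_a)$ for every $a\in C$.

\smallskip
Each component $K$ of $G-T_a$ is a side. In the graph induced on
$(K\cap C)\cup\{a\}$, every vertex other than $a$ has degree at least two, so $K$
meets a cycle. If there is another component, it too meets a cycle. If there is
none, $a$ has two neighbors in $K$ and so lies on a cycle. By Claim 2, $b^K=\eps$
for every component $K$. Taking complements proves the claim.

\medskip
Define $b_a$ for $a\in C$ by (B3). Then $\varphi_{T_a}(t)=b_a(S_a)$ for all $a$,
which gives \eqref{eq:rule}. To obtain (B2), put each $S_c$ at $c$, the rest of
$S$ at $a$, and $N\setminus S$ outside $T_a$, and use $\varphi_a\ge0$. At the
root of a tree it suffices to take $S=N$. The statement about deterministic rules
is now immediate. \qed

\section{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

We treat the two cases together by means of a parameter $\kappa$. It equals $1$
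for general priors and $2$ for independent priors. Let
$\bar h=\lceil\ell/\kappa\rceil$. There are five steps. Step 1 constructs shares
from a given rule, and Steps 2 and 3 deduce the upper bounds. Step 4 constructs
priors, and Step 5 chooses their parameters.

Extend $F_h$ by $F_h(z)=z$ for $0\le z\le1$ and $h\ge1$, and let $F_0\equiv0$.
Each $F_h$ is nondecreasing.

\begin{lemma}\label{lem:F}
For $h\ge1$ and $0\le w\le z$, we have
$F_h(z)-F_{h-1}(w)\ge(z-w)/\max\{1,z\}$. In particular, $F_h\ge F_{h-1}$.
\end{lemma}

\begin{proof}
The cases $h=1$ and $z\le1$ are immediate. Let $h\ge2$ and $z>1$. For $w\ge1$ the
inequality reads
\[
w/z+(h-2)\,w^{-1/(h-2)}\ge(h-1)\,z^{-1/(h-1)},
\]
where the second term is absent if $h=2$. This is clear for $h=2$, and is the
arithmetic-geometric mean inequality for $h\ge3$. For $w\le1$, the quantity
$F_{h-1}(w)+(z-w)/z=1+w(1-1/z)$ is largest at $w=1$.
\end{proof}

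\step{1} Fix a rule $\varphi$ with ballots $b$ and weights $\eps$. Call $a$
\emph{marked} if $\kappa$ divides $\dep(a)$, and in that case let
$h(a)=\bar h-\dep(a)/\kappa\ge1$. Voters with $\eps_i=0$ receive zero shares. For
the other voters let $\omega_i=\eps_iF_{\bar h}(1/\eps_i)$, and for marked $a$
define
\[
s_{ia}(S)=
\begin{cases}
0&\text{if }i\notin S,\\
\omega_i&\text{if }i\in S\text{, and }a\in C\text{ or }S=N,\\
\eps_i\,F_{h(a)}\big(b_a(S)/\eps_i\big)&\text{otherwise.}
\end{cases}
\]
These functions are nondecreasing and bounded by $\omega_i$. Also
$s_{ic}\le s_{ia}$ whenever $c$ is a marked descendant of a marked vertex $a$.
Since $F_{\bar h}$ is concave on $[1,\infty)$, Jensen's inequality gives
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_i\omega_i\le F_{\bar h}(n).
\end{equation}
For marked $a$, define the \emph{surplus} $\rho_a=\sum_is_{ia}-b_a$.

\begin{lemma}\label{lem:surplus}
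Let $a$ be marked, and let $Q$ be a possibly empty set of descendants of $a$ of
depth $\dep(a)+\kappa$. If $S_c$, $c\in Q$, are pairwise disjoint subsets of $S$,
then $\rho_a(S)\ge\sum_{c\in Q}\rho_c(S_c)$.
\end{lemma}

\begin{proof}
If $S_c=N$ for some $c$, both sides equal $\Gamma-1$. Otherwise let $x=b_a(S)$
and $y=\max_{c\in Q}b_c(S_c)$, where here and below an empty maximum is zero.
Then $y\le x\le\eps(S)$. A voter $i\in S$ with $\eps_i>0$ belongs to at most one
$S_c$. So by Lemma~\ref{lem:F},
\begin{align*}
s_{ia}(S)-\sum_{c\in Q}s_{ic}(S_c)
&\ge\eps_i\big[F_{h(a)}(x/\eps_i)-F_{h(a)-1}(y/\eps_i)\big]\\
&\ge\frac{\eps_i(x-y)}{\max\{\eps_i,x\}}\ \ge\ \frac{\eps_i}{\eps(S)}(x-y).
\end{align*}
The sum of the left side over all voters is therefore at least $x-y$. This is
also true if $\eps(S)=0$, as then $x=y=0$. Finally,
$x-y\ge b_a(S)-\sum_{c\in Q}b_c(S_c)$.
\end{proof}

\step{2} Let $\kappa=1$, so that every vertex is marked. Let $\psi$ be the
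decomposable rule given by Lemma~\ref{lem:shares}. By \eqref{eq:rule} and
Lemma~\ref{lem:surplus},
\[
\Gamma\psi_a(t)-\varphi_a(t)=\rho_a(S_a)-\sum_{c\in\ch(a)}\rho_c(S_c)\ge0.
\]
With \eqref{eq:Gamma} this proves (i). Since utilities are nonnegative, the upper
bound in (ii) follows.

\step{3} Let $\kappa=2$ and fix an independent prior. For an arbitrary family
$g=(g_a)$ of functions on $2^N$, put
\[
W(g)=\E\sum_aU(a)\Big[g_a(S_a)-\sum_{c\in\ch(a)}g_c(S_c)\Big].
\]
This is linear in $g$, and $W(b)$ is the welfare of $\varphi$.

We first extend the surplus to unmarked vertices. For such a vertex $a$, let
$\rho_a(S)$ be the maximum of $\sum_{c\in\ch(a)}\rho_c(S_c)$ over all families of
pairwise disjoint subsets $S_c$ of $S$. It is zero if $a$ has no child. Then
$\rho_a(S_a)\ge\sum_{c\in\ch(a)}\rho_c(S_c)$ at every profile and every vertex.
For unmarked $a$ this holds by definition. For marked $a$ it follows from
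Lemma~\ref{lem:surplus}, applied to the grandchildren of $a$. Hence
$W(\rho)\ge0$, and the family $g=b+\rho$ satisfies $W(g)\ge W(b)$.

Now let $a$ be unmarked, with parent $\bar a$. For each child $c$ we have
$b_c\le b_a$ and $\rho_c\le\rho_a$. We also have $b_a\le b_{\bar a}$, and
$\rho_a\le\rho_{\bar a}$ by Lemma~\ref{lem:surplus}. Thus
\begin{equation}\label{eq:sandwich}
\max_{c\in\ch(a)}g_c(S)\le g_a(S)\le g_{\bar a}(S).
\end{equation}
The coefficient of $g_a(S)$ in $W(g)$ is
$\E\big[\one[S_a=S]\,(U(a)-U(\bar a))\big]$. By independence it equals
$\Pr[S_a=S]\,w_a(S)$, where
\[
w_a(S)=\sum_{i\in S}\E[u_i(a)-u_i(\bar a)\mid t_i\in T_a]
+\sum_{i\notin S}\E[u_i(a)-u_i(\bar a)\mid t_i\notin T_a].
\]
Expectations conditional on null events are taken to be zero. By
Fact~\ref{fact:graph}, the terms of the first sum are nonnegative and those of
the second are nonpositive. So $w_a$ is nondecreasing and $w_a(N)\ge0$. Define
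\[
s_{ia}(S)=
\begin{cases}
s_{i\bar a}(S)&\text{if }w_a(S)\ge0,\\
\max_{c\in\ch(a)}s_{ic}(S)&\text{if }w_a(S)<0.
\end{cases}
\]
The shares are now defined at all vertices, and they satisfy the hypotheses of
Lemma~\ref{lem:shares}.

Let $g^*_a=\sum_is_{ia}$. At marked vertices $g^*_a=g_a$. At an unmarked vertex,
$g_a^*(S)$ is the upper bound in \eqref{eq:sandwich} if $w_a(S)\ge0$. It is the
lower bound if $w_a(S)<0$, because a child with the largest $b_c(S)$ maximizes
$s_{ic}(S)$ for all $i$ at once. Therefore
\[
W(b)\le W(g)\le W(g^*)\le\Gamma\cdot\Det,
\]
where the last inequality follows from Lemma~\ref{lem:shares}. With
\eqref{eq:Gamma} this proves the upper bound in (iii).

\step{4} The lower bounds rest on the following lemma.

\begin{lemma}\label{lem:lower}
Let $2\le h\le\bar h$ and $1=p_0>p_1>\dots>p_h=0$. There is a sequence of priors,
i.i.d.\ if $\kappa=2$, along which $\sigma\to\sum_j1/p_j$,
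\[
\lim\Ran\ge\sum_j\Big(1-\frac{p_{j+1}}{p_j}-\frac1{\sqrt{np_j}}\Big)
\quad\text{and}\quad
\lim\Det\le1+\sum_j\frac{2}{n(p_j-p_{j+1})}.
\]
All sums are over $j=0,\dots,h-1$.
\end{lemma}

\begin{proof}
Take a path $z_0,\dots,z_{\ell-1}$ with $\dep(z_k)=k$. Let $v_j=z_{\kappa j}$ and
$v_j^+=z_{\kappa j+1}$. The vertex $v_j^+$ can fail to exist only for $j=h-1$,
and then we read $b_{v_j^+}$ as zero. Let $\xi_1,\dots,\xi_n$ be independent and
uniform on $(0,1]$, and let $X_j=\{i:\xi_i\le p_j\}$. For a ballot system $b$,
put
\[
\Omega(b)=\sum_j\frac1{np_j}\sum_{i\in N}
\E\big[b_{v_j}(X_j\cup\{i\})-b_{v_j^+}(X_j\setminus\{i\})\big].
\]

\claim{1} There is a sequence of priors, i.i.d.\ if $\kappa=2$, along which
$\sigma\to\sum_j1/p_j$ and welfare converges to $\Omega$, uniformly over rules.

\smallskip
We use Remark~\ref{rem:limit}. If $\kappa=1$, draw $j$ and $i$ uniformly. Voter
$i$ has peak $v_j$ and utility $(h/p_j)\one_{v_j}$. Every other voter has zero
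utility, with peak $z_{\ell-1}$ if she is in $X_j$ and peak $z_0$ otherwise. Then
$S_{v_j}=X_j\cup\{i\}$ and $S_{v_j^+}=X_j\setminus\{i\}$, and no peak lies in the
subtree of another child of $v_j$. So welfare equals $\Omega$.

If $\kappa=2$, fix a small $\delta>0$ and draw the voters independently as
follows. For each $j$, with probability $\delta/h$ the voter is \emph{special},
with peak $v_j$ and utility $\frac{h}{\delta np_j}\one_{v_j}$. With the remaining
probability she has zero utility. Her peak is then $v_j^+$, or $v_j$ if $v_j^+$
does not exist, where $j$ is determined by $p_{j+1}<\xi_i\le p_j$. Given that $i$
is special with peak $v_j$, she is the only special voter with probability
$(1-\delta)^{n-1}$. In that event $S_{v_j}$ and $S_{v_j^+}$ are as above. So
welfare tends to $\Omega$, uniformly over rules, as $\delta\to0$. In both
constructions the stake is $\sum_j1/p_j$.

\claim{2} Some rule has
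$\Omega\ge\sum_j\big(1-p_{j+1}/p_j-(np_j)^{-1/2}\big)$.

\smallskip
Let $\eps$ be uniform, and put $p_j=0$ for $j>h$. For $S\ne N$, let
\[
b_{z_k}(S)=\min\{|S|/n,\ p_{\lceil k/\kappa\rceil}\},
\]
and let $b_a(S)=0$ at all other vertices outside the core. This is a ballot
system. We have $b_{v_j^+}(X_j\setminus\{i\})\le p_{j+1}$. Since $|X_j|/n$ has
mean $p_j$ and variance at most $p_j/n$, we also have
\[
\E\,b_{v_j}(X_j\cup\{i\})\ge\E\min\{|X_j|/n,p_j\}\ge p_j-\sqrt{p_j/n}.
\]
The claim follows.

\claim{3} Every deterministic rule has
$\Omega\le1+\sum_j2/(n(p_j-p_{j+1}))$.

\smallskip
Let $i^*$ be the dictator. The terms of $\Omega$ with $i=i^*$ contribute at most
$\sum_j1/(np_j)$. For $i\ne i^*$, both ballots vanish unless $i^*\in X_j$, which
has probability $p_j$. So the term indexed by $(i,j)$ equals
$(\alpha_{ij}-\beta_{ij})/n$, where
\[
\alpha_{ij}=\E\,b_{v_j}(X_j\cup\{i,i^*\}),\qquad
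\beta_{ij}=\E\,b_{v_j^+}\big((X_j\setminus\{i\})\cup\{i^*\}\big).
\]
Since $\alpha_{i0}\le1$ and $\beta_{i,h-1}\ge0$,
\[
\sum_j(\alpha_{ij}-\beta_{ij})\le1+\sum_{j\le h-2}(\alpha_{i,j+1}-\beta_{ij}).
\]
Fix $j\le h-2$ and let $f(S)=b_{v_j^+}(S\cup\{i^*\})$. As
$b_{v_{j+1}}\le b_{v_j^+}$, the difference $\alpha_{i,j+1}-\beta_{ij}$ is at most
the probability of the event
\[
E_i=\big\{f(X_{j+1}\cup\{i\})=1\text{ and }f(X_j\setminus\{i\})=0\big\}.
\]
This event is independent of $\xi_i$. It occurs for at most one
$i\in X_j\setminus X_{j+1}$. Indeed, two distinct voters $i,i'$ in that set
satisfy $X_{j+1}\cup\{i\}\subseteq X_j\setminus\{i'\}$, and $f$ is nondecreasing.
Taking expectations gives $(p_j-p_{j+1})\sum_i\Pr[E_i]\le1$. Altogether,
\[
\Omega\le\sum_j\frac1{np_j}+1+\sum_{j\le h-2}\frac1{n(p_j-p_{j+1})}.
\]
This proves the claim and the lemma.
\end{proof}

\step{5} If $\bar h=1$, the lower bound is trivial. Otherwise let
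\[
\lambda=\ln n,\qquad \nu=n/\lambda^8,\qquad
h=\min\{\bar h,\lceil\lambda^2\rceil+1\},\qquad
p_j=\nu^{-j/(h-1)}\quad(j<h).
\]
For all $n$ above an absolute constant, we have $np_j\ge\lambda^8$ and
$1-p_{j+1}/p_j\ge\lambda^{-2}$ for every $j<h$. Moreover
$\sum_j(1-p_{j+1}/p_j)=F_h(\nu)$. By Lemma~\ref{lem:lower}, $V(\D,n)$ for
$\kappa=1$, and $V^{\rm iid}(\D,n)$ for $\kappa=2$, is at least
\[
\frac{F_h(\nu)-h\lambda^{-4}}{1+2h\lambda^{-6}}.
\]
The function $x\mapsto F_h(e^x)$ is concave and positive on $[0,\infty)$, so
$F_h(\nu)\ge(\ln\nu/\lambda)F_h(n)$. If $h<\bar h$, then $h-1\ge\lambda^2$, and
\[
F_h(n)\ge1+\lambda-\frac{\lambda^2}{2(h-1)}\ge\lambda
\ge\frac{\lambda}{1+\lambda}F_{\bar h}(n).
\]
The lower bounds in (ii) and (iii) follow, with $\eta_n=O(\ln\ln n/\ln n)$
independent of $\D$. For the finitely many remaining $n$, take $\eta_n=1$. \qed

\medskip\noindent\textbf{Verification of Remark \ref{rem:equal}.}
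Fix $h\ge2$. Choose $(p_j)$ and $n$ so that the bound in Claim 2 is more than
$h-1$ times the bound in Claim 3. For large $q$, take the full hybrid domain with
$|L|=1$, $|M|=q+1$ and $|R|=h+q$, which is regular (CRSSZ, Clarification 1).
Replace each of the $n$ voters by $q$ clones.

Draw $j$ with probability proportional to $1/p_j$, and draw $i$ uniformly. All
clones of $i$ have peak $v_j=z_j$. The clones of any other voter have $q$
distinct peaks. These are $z_h,\dots,z_{h+q-1}$ if the voter is in $X_j$, and the
elements of $M\setminus\{z_0\}$ otherwise. Each clone's utility is the indicator
of her peak, perturbed so that its maximum remains $1$ and its minimum $0$.

An alternative other than $v_j$ is the peak of fewer than $n$ clones. Hence, up
to the perturbation, welfare divided by $q$ is within $n/q$ of
$\Omega/\sum_jp_j^{-1}$, where $\Omega$ is evaluated on the ballots restricted to
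unions of sets of clones. The restricted ballots form a ballot system for $n$
voters, with values $0$ and $1$ if the rule is deterministic, so Claim 3 applies.
The rule of Claim 2 extends to $nq$ voters by the same formula. Thus
$\Ran/\Det>h-1$ for large $q$. \qed

\section{Proof of Theorem \ref{thm:additive}}\label{app:additive}

Let $\tau(x)=2x/(1+x)$. On $[0,1]$ we have
\begin{equation}\label{eq:tau}
\tau(x)-x=\frac{x(1-x)}{1+x}\le3-2\sqrt2,
\end{equation}
with equality at $x=\sqrt2-1$.

Fix a rule $\varphi$ with ballots $b$ and weights $\eps$. For $i\in S$, let
$s_{ia}(S)=\eps_i$ if $a\in C$, and $s_{ia}(S)=\eps_i\tau(b_a(S))$ otherwise. For
$i\notin S$, let $s_{ia}(S)=0$. Lemma~\ref{lem:shares} gives a decomposable rule
$\psi$ with weights $\eps$, whose ballots outside the core are
$\eps(S)\tau(b_a(S))$.

Fix a profile, and an upper contour set $B$ of a preference with peak $a^*$. By
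Fact~\ref{fact:graph}, if $a\in B$, then $B$ contains every vertex that lies on
all paths from $a^*$ to $a$. Let $Q$ be the set of vertices outside $B$ whose
parent is in $B$. For $c\in Q$ let $y_c=b_c(S_c)$, and let $y=\max_{c\in Q}y_c$.

\claim{1} If $B$ meets $C$, then $\varphi_B-\psi_B\le3-2\sqrt2$.

\smallskip
The parent of any $a\in B\setminus C$ belongs to $B$. Indeed, it lies on all
paths from $a^*$ to $a$ if $a^*\notin T_a$, and on all paths from $a^*$ to
$B\cap C$ if $a^*\in T_a$. So $B$ is obtained from $\bigcup_{a\in B\cap C}T_a$ by
removing the pairwise disjoint sets $T_c$, $c\in Q$. The two rules give the same
probability to $T_a$ for $a\in C$. Since $\sum_c\eps(S_c)\le1$ and
$\sum_cy_c\ge y$,
\[
\varphi_B-\psi_B=\sum_{c\in Q}\big(\eps(S_c)\tau(y_c)-y_c\big)\le\tau(y)-y.
\]
Now apply \eqref{eq:tau}.

\claim{2} If $B$ does not meet $C$, then $\varphi_B-\psi_B\le3-2\sqrt2$.

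\smallskip
In this case $B$ is a connected subset of one hanging tree. Let $a$ be its vertex
of least depth. Then $B$ is obtained from $T_a$ by removing the pairwise disjoint
sets $T_c$, $c\in Q$. Let $x=b_a(S_a)$, so that $y\le x\le\eps(S_a)$. Since
$\sum_c\eps(S_c)\le\eps(S_a)$,
\begin{align*}
\varphi_B-\psi_B
&=x-\eps(S_a)\tau(x)+\sum_{c\in Q}\big(\eps(S_c)\tau(y_c)-y_c\big)\\
&\le x-y-x\big(\tau(x)-\tau(y)\big)
=(x-y)\Big(1-\frac{2x}{(1+x)(1+y)}\Big).
\end{align*}
If $x=y$, we are done. Otherwise fix $e=x-y$. The function
$(1+x)(1+x-e)/x=x+2-e+(1-e)/x$ is convex in $x\in[e,1]$. So the last bound is
largest at $x=e$ or at $x=1$. Its values there are $\tau(e)-e$ and
$\tau(1-e)-(1-e)$, and \eqref{eq:tau} applies.

\medskip
A utility function $u_i$ is a constant plus a nonnegative combination of
indicators of upper contour sets, with coefficients summing to
$\max u_i-\min u_i$. So the two claims give $\Ran-\Det\le(3-2\sqrt2)\sigma$,
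which completes the proof of (i).

For (ii), apply Lemma~\ref{lem:lower} with $h=2$ and $p_1=p=\sqrt2-1$. This is
possible with $\kappa=1$ if $\ell\ge2$, and with $\kappa=2$ if $\ell\ge3$. As
$n\to\infty$, the resulting lower bound on $(\Ran-\Det)/\sigma$ tends to
\[
\frac{(2-p)-1}{1+1/p}=\frac{p(1-p)}{1+p}=3-2\sqrt2.
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

\noindent(\textbf{Statement (i)}) Fix a rule $\varphi$. Given a leaf $z$ and
$\theta\in(0,1/2)$, root $G$ at $z$ and let $b$ be the ballots of $\varphi$. The
indicators $\one[b_a(S)>1-\theta]$ form a ballot system. To check (B2), note that
at most one child can have $b_c(S_c)>1/2$, and that $b_a(S)\ge b_c(S_c)$. Let
$f_{z,\theta}$ be the resulting deterministic rule.\footnote{This rule walks away
from $z$ as long as more than $1-\theta$ of the probability lies ahead. Feldman
and Wilf (2013) use a similar walk, with fractions of voters in place of
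probabilities.} Let $\psi$ be the mixture obtained by drawing $z$ and $\theta$
independently and uniformly.

Fix a profile. Let $K$ be one of the two components left by deleting an edge. By
construction, $f_{z,\theta}$ chooses an alternative in $K$ if and only if
\begin{equation}\label{eq:side}
z\in K\text{ and }\varphi_K\ge\theta,\qquad\text{or}\qquad
z\notin K\text{ and }\varphi_K>1-\theta.
\end{equation}
If $K$ contains $k$ leaves of $G$, averaging gives
\[
\psi_K-\varphi_K=\Big(\frac{2k}d-1\Big)\min\{\varphi_K,1-\varphi_K\}.
\]
An upper contour set $B$ is connected by Fact~\ref{fact:graph}, so its complement
is a disjoint union of such sets $K$. At most one of them has $k>d/2$, and always
$k\le d-1$. Hence
\[
\varphi_B-\psi_B\le\frac12\Big(\frac{2(d-1)}d-1\Big)=\frac12-\frac1d.
\]

Next fix $a\in A$. For a leaf $z$, let $x_z$ be the probability that $\varphi$
gives to the component of $G-a$ containing $z$, with $x_z=0$ if $z=a$. Every
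other component has probability at most $1-x_z-\varphi_a$. So by \eqref{eq:side},
$f_{z,\theta}$ chooses $a$ whenever $x_z<\theta\le x_z+\varphi_a$. The set of
such $\theta\in(0,1/2)$ has length $\min\{\varphi_a,(1/2-x_z)^+\}$. Choose
distinct leaves $z,z'$ such that $a$ lies on the path between them. Then
$(1/2-x_z)+(1/2-x_{z'})\ge\varphi_a$, so the two lengths add up to at least
$\varphi_a$. Therefore $\psi_a\ge(2/d)\varphi_a$. The bounds on $V$ and $\Lambda$
follow as before.

\medskip\noindent(\textbf{Statement (ii)}) We need a standard application of the
deletion method of Erd\H{o}s (1959).

\begin{lemma}\label{lem:graph}
For every $\gamma>0$ there is a triangle-free graph $H$ whose vertices are
partitioned into $d$ independent classes, and in which every independent set
contains at most a fraction $1/d+\gamma$ of the vertices.
\end{lemma}

\begin{proof}
Take $d$ classes of size $q$, and join each pair of vertices in different classes
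independently with probability $q^{-3/4}$. By Markov's inequality, with
probability at least $1/2$ there are at most $2d^3q^{3/4}$ triangles. Fix
$\delta>0$. The probability that some two sets of size at least $\delta q$ in
different classes have no edge between them is at most
$d^24^q\exp(-\delta^2q^{5/4})$, which tends to zero. So for large $q$ there is a
graph with at most $2d^3q^{3/4}$ triangles and no independent set of size above
$(1+d\delta)q$. Delete one vertex of each triangle, and take $\delta$ small and
$q$ large.
\end{proof}

Label the classes of $H$ by the leaves of $G$, and let $z(v)$ be the label of the
class of $v$. Introduce one voter $i_v$ for each vertex $v$ of $H$, and one voter
for each pair of distinct nonadjacent vertices. Let $S^v$ consist of $i_v$ and
the voters of the pairs containing $v$. Then $S^v$ and $S^{v'}$ are disjoint if
and only if $v$ and $v'$ are adjacent. For larger $n$, add voters who belong to
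no $S^v$.

Root $G$ at a vertex $r$ that is not a leaf. For $a\ne r$ and $S\ne N$, let
$b_a(S)$ be one half of the largest size of a clique of $H$ all of whose vertices
$v$ satisfy $S^v\subseteq S$ and $z(v)\in T_a$. The remaining values are
prescribed by (B1) and (B3). Since $H$ is triangle-free, $b_a\le1$. Condition
(B2) is trivial if some $S_c=N$. Otherwise it holds because cliques that fit in
pairwise disjoint coalitions are disjoint, and their union is again a clique. So
$b$ defines a rule.

Now draw a vertex $v$ of $H$ uniformly. The voters of $S^v$ have peak $z(v)$ and
the others have peak $r$. Voter $i_v$ has utility $\one_{z(v)}$ and the others
have zero utility. The stake is $1$. The rule just defined chooses $z(v)$ with
probability $b_{z(v)}(S^v)\ge1/2$, so $\Ran\ge1/2$.

Consider a deterministic rule with ballots $b'$. The set of vertices $v$ with
$b'_{z(v)}(S^v)=1$ is independent in $H$. Indeed, if it contained adjacent
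vertices $v$ and $v'$, we could put $S^v$ at $z(v)$, $S^{v'}$ at $z(v')\ne z(v)$
and the other voters at $r$, and both leaves would have probability one. Hence
$\Det\le1/d+\gamma$. As $\gamma$ is arbitrary, Remark~\ref{rem:limit} and
statement (i) complete the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Azrieli, Y. and S. Kim (2014): ``Pareto efficiency and weighted majority
rules,'' \emph{International Economic Review}, 55.
\item Briest, P., S. Chawla, R. Kleinberg and S. M. Weinberg (2015): ``Pricing
lotteries,'' \emph{Journal of Economic Theory}, 156.
\item Chatterji, S., S. Roy, S. Sadhukhan, A. Sen and H. Zeng (2022):
``Probabilistic fixed ballot rules and hybrid domains,'' \emph{Journal of
Mathematical Economics}, 100, 102656; arXiv:2105.10677. Earlier version: SMU
Economics and Statistics Working Paper 03-2020.
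\item Chatterji, S., R. Sanver and A. Sen (2013): ``On domains that admit
well-behaved strategy-proof social choice functions,'' \emph{Journal of Economic
Theory}, 148.
\item Dobzinski, S. and S. Dughmi (2013): ``On the power of randomization in
algorithmic mechanism design,'' \emph{SIAM Journal on Computing}, 42.
\item Ehlers, L., H. Peters and T. Storcken (2002): ``Strategy-proof
probabilistic decision schemes for one-dimensional single-peaked preferences,''
\emph{Journal of Economic Theory}, 105.
\item Erd\H{o}s, P. (1959): ``Graph theory and probability,'' \emph{Canadian
Journal of Mathematics}, 11.
\item Feldman, M. and Y. Wilf (2013): ``Strategyproof facility location and the
least squares objective,'' \emph{Proceedings of the ACM Conference on Electronic
Commerce}; arXiv:1108.1762.
\item Gershkov, A., B. Moldovanu and X. Shi (2017): ``Optimal voting rules,''
\emph{Review of Economic Studies}, 84.
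\item Gibbard, A. (1977): ``Manipulation of schemes that mix voting with
chance,'' \emph{Econometrica}, 45.
\item Karmokar, M., U. Kumar and S. Sadhukhan (2026): ``Strategy-proof
probabilistic social choice correspondences under conditional expected utility,''
arXiv:2607.03955.
\item Kumar, U., S. Roy, A. Sen, S. Yadav and H. Zeng (2021): ``Local global
equivalence for unanimous social choice functions,'' \emph{Games and Economic
Behavior}, 130.
\item Niemeyer, A. and J. Preusser (2024): ``Optimal allocation with peer
information,'' working paper.
\item Peters, H., S. Roy and S. Sadhukhan (2021): ``Unanimous and strategy-proof
probabilistic rules for single-peaked preference profiles on graphs,''
\emph{Mathematics of Operations Research}, 46.
\item Peters, H., S. Roy, A. Sen and T. Storcken (2014): ``Probabilistic
strategy-proof rules over single-peaked domains,'' \emph{Journal of Mathematical
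Economics}, 52.
\item Pycia, M. and M. U. \"Unver (2015): ``Decomposing random mechanisms,''
\emph{Journal of Mathematical Economics}, 61.
\item Sato, S. (2013): ``A sufficient condition for the equivalence of
strategy-proofness and nonmanipulability by preferences adjacent to the sincere
one,'' \emph{Journal of Economic Theory}, 148.
\item Schmitz, P. W. and T. Tr\"oger (2012): ``The (sub-)optimality of the
majority rule,'' \emph{Games and Economic Behavior}, 74.
\item Sprumont, Y. (1990): ``Population monotonic allocation schemes for
cooperative games with transferable utility,'' \emph{Games and Economic
Behavior}, 2.
\end{list}

\end{document}
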